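# Randomized Undirected Connectivity in Almost-Linear Time and Small Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $\epsilon>0$, we give a randomized algorithm that lists the connected components of an undirected graph with $n$ vertices and $m$ edges in time $O((n+m)^{1+\epsilon})$, using $(\log n)^{O(1/\epsilon)}$ bits of working memory. Other parameters give time $(n+m)^{1+o(1)}$ in space $n^{o(1)}$. The read-only input must let us locate an edge in the adjacency array of its other endpoint, as is possible for bounded-degree graphs and for sorted arrays. In subpolynomial space, the best previous time bound came from random walks and was $n^{2-o(1)}$, even for bounded degree. The result extends to reachability and limiting distributions of lazy random walks in Eulerian digraphs, given access to both in-arcs and out-arcs.

The algorithm recurses on a *local vertex sparsifier*. This is a graph that is roughly $k$ times smaller, preserves connectivity, and can be queried with roughly $k$ queries to the original graph. To build it, we first make the graph more robust by adding shortcuts that both endpoints can discover. We then eliminate vertices by pairing up their edges at random.

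## 1 Introduction

There are two classical ways to explore an undirected graph. Breadth-first search takes linear time and linear space. A random walk needs only logarithmic space, but takes time $O(mn)$ [AKL+79], and quadratic time even on a path. A sequence of works interpolated between the two [BKRU94, BF96, Fei97], ending with Kosowski's bound of $\tilde O(m+n^2/S)$ time in space $S$ [Kos13]. On sparse graphs, each of these bounds pays for a saving in space with a proportional loss in time.

Laplacian solvers suggest a way around slow walks: they replace the graph by a chain of successively easier graphs. Such chains give almost-linear time algorithms when they are stored, and nearly logarithmic space algorithms when they are recomputed on demand [MRSV17, AKM+20]. Kyng, Meierhans and Probst Gutenberg [KMP22] showed that very crude sparsification suffices for a chain if the graph is first made more robust. They asked whether their techniques could help to simulate random walks deterministically in small space.

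We ask whether one chain can be fast and small at the same time. The obstacle is recomputation. If each level shrinks the graph by a factor $k$, and a query to it costs $k^a$ queries to the previous level, then a query to the last level costs about $n^a$. Almost-linear time therefore needs $a=1+o(1)$. We construct such a chain for connectivity, using randomness.

### 1.1 Prior Work

**Time-Space Trade-offs.** Broder, Karlin, Raghavan and Upfal [BKRU94] introduced the method of sampling landmarks and connecting them by short walks. The later trade-offs refine this method. All of them store the landmarks, whereas we never do. Superlinear lower bounds are known for restricted pebble automata [BBR+99, Edm98]. They do not apply to our algorithm, which hashes vertex names. Quantum algorithms are known to need no trade-off [AJPW23].

**Low Space Algorithms.** Reingold [Rei08] and Rozenman and Vadhan [RV05] decide connectivity deterministically in logarithmic space, with large polynomial running times. Later work treats Laplacian systems and walk probabilities [MRSV17, AKM+20, Yan26], as well as sparsification with bounded independence [DMVZ20]. These works optimize space alone. Our use of implicitly defined graphs follows them.

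**Sparsified Elimination.** Kyng and Sachdeva [KS16] analyzed randomized vertex elimination with a matrix martingale, and [CKK+18] gave a degree-preserving version for Eulerian graphs. Section 5 adapts the argument of [KS16] to random pairings of edges, which are familiar from the Lorentz mirror model [RC88]. From [KMP22] we take the strategy of adding edges for robustness before sparsifying, and of letting each level make enough progress to absorb its losses.

**Hopsets.** Section 4 uses the sampling hierarchy and the sparse-or-dense case distinction known from emulators and hopsets [TZ06, EN16, HP19]. Those constructions join a vertex to a nearby landmark, which cannot cheaply find all the vertices joined to it. We use only edges that both endpoints can find.

### 1.2 Our Contributions

We assume access to vertex degrees and to the *rotation map*: $\mathrm{Rot}(v,i)=(u,j)$ if the $i$-th edge of $v$ is the $j$-th edge of $u$. Adjacency arrays provide this map in constant time if degrees are bounded or cross pointers are present. Sorted arrays provide it in logarithmic time. We also assume $m\le n^{O(1)}$.

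**Theorem 1.1.** *Given an undirected graph by its rotation map, a randomized algorithm lists its connected components, writing each vertex once. With probability at least $1-1/n$ it is correct and meets either of the following bounds, according to the choice of parameters.*

1. *For any fixed $\epsilon\in(0,1)$: time $O((n+m)^{1+\epsilon})$ and space $S=(\log n)^{O(1/\epsilon)}$.*
2. *Time $(n+m)\cdot S$ and space $S=\exp\big(O((\log n)^{2/3}(\log\log n)^{1/3})\big)$.*

*The component of a given vertex can be listed within $S$ times the same time bound, with $n+m$ replaced by the number of vertices and edges in that component. Vertices listed together are always connected.*

In particular, $s$-$t$ connectivity can be decided within these bounds with one-sided error. To our knowledge, this is the first algorithm with time $n^{2-\Omega(1)}$ and subpolynomial space on bounded-degree graphs. In this input model and space range, it improves on [Kos13] whenever $m\le n^{2-\Omega(1)}$.

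**Corollary 1.2.** *Let an Eulerian digraph with polynomially bounded positive integer weights be given, together with the rotation map of its underlying undirected multigraph. Within the bounds of Theorem 1.1, one can list its strongly connected components and write down the exact limiting distribution of the lazy random walk from a given non-isolated vertex.*

The algorithm also applies to implicit graphs of exponential size.

**Corollary 1.3.** *Fix $\epsilon\in(0,1)$. Given a Boolean circuit of size $\sigma$ and a satisfying assignment, let $K$ be the set of assignments reachable from it by single-bit flips that keep the circuit satisfied. With probability at least $2/3$, one can list $K$ in time $|K|^{1+\epsilon}\sigma^{O(1/\epsilon)}$ and space $\sigma^{O(1/\epsilon)}$.*

**Open Questions.** Our algorithm is randomized, so it does not settle the deterministic question of [KMP22]. It uses only polylogarithmically many random bits in the first setting, and it would be interesting to remove them. Our shortcuts change effective resistances, so we do not obtain hitting times or solutions of Laplacian systems. Finally, is subquadratic time possible on sparse graphs in $O(\log n)$ space?

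## 2 Overview

All graphs in our chain have maximum degree three. We track the product

$$\text{(number of vertices)}\times\text{(time per query)},$$

which is the cost of scanning a level once. With parameters $b$ and $k=b^r$, each level divides the first factor by at least $k/b^{12}$ and multiplies the second by about $b^4k$. The product thus grows by about $b^{16}$ per level, and by $n^{O(1/r)}$ overall. For constant $r$ we can take $b=O(\log n)$.

### 2.1 Local Vertex Sparsification

We want to keep roughly a $1/k$ fraction of the vertices of a graph $H$, called *terminals*, and join them by walks. Independent walks will not do, because a terminal cannot find the walks that end at it. Instead, we replace every edge by $\rho$ parallel copies and pair up the edge ends at every non-terminal at random. This decomposes the edges into trails that can be followed in either direction. Trails between terminals are called *strands*.

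On a path, consecutive terminals have effective conductance about $\rho/k$. We should therefore expect to need $\rho\ge k$ before any strand joins them, which would cancel all progress. We avoid this in two steps.

**From $H$ to $H^+$: Robustness through Mutual Shortcuts.** At each scale $i\le r$, a sparse set of landmarks explores its $b^i$ nearest vertices. Two landmarks are joined if each finds the other. Expensive landmarks are rare, so the average cost per vertex is $b^{O(1)}$. In the resulting graph $H^+$, every vertex is within $b$ hops of a terminal (Section 4).

**From $H^+$ to $H'$: Elimination by Random Pairings.** Split the terminals into two classes and contract each class. The contracted graph has diameter $O(b)$, so with $\rho=b^4$ all its effective resistances are small. A matrix martingale then shows that the number of strands between the classes is concentrated (Section 5). A second-moment argument transfers this to pairings drawn from a short seed. A few independent rounds of pairings connect all terminals (Section 6).

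### 2.2 The Recursive Algorithm

We move up the chain until the component of the start vertex fits in memory. We then list that component and expand its vertices back down, one level at a time (Section 7).

## 3 Preliminaries

### 3.1 Model and Graphs

We work on a RAM with read-only input and write-only output. Space is the number of stored bits, including stored random bits. A *query* to a graph of maximum degree three returns the neighbors of a vertex, sorted by name. We write $B(x,d)$ for the set of vertices within distance $d$ of $x$.

### 3.2 Graph Laplacians

The Laplacian $L_G$ of a multigraph is defined by $x^TL_Gx=\sum_{uv\in E}(x_u-x_v)^2$. For a positive semidefinite (PSD) matrix $A$, the Schur complement onto $T$ is given by

$$y^T\,\mathrm{Sc}(A,T)\,y=\min\{x^TAx: x|_T=y\}.$$

It is monotone in the Loewner order $\preceq$.

In a connected graph, the effective resistance is $R(u,v)=(e_u-e_v)^TL_G^+(e_u-e_v)$. It is the least number with $(x_u-x_v)^2\le R(u,v)\,x^TL_Gx$ for all $x$. Hence $\mathrm{Sc}(L_G,\{u,v\})$ is the Laplacian of one edge of weight $1/R(u,v)$. A path of length $d$ whose edges each have $\rho$ parallel copies shows that its endpoints have resistance at most $d/\rho$.

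**Fact 3.1 (Matrix Freedman, [Tro11]).** *Let $X_1,X_2,\dots$ be symmetric martingale differences of dimension at most $\nu$, with $\|X_i\|\le R$. The probability that some $t$ satisfies both $\|\sum_{i\le t}X_i\|\ge\theta$ and $\|\sum_{i\le t}\mathbb E[X_i^2\mid\text{past}]\|\le\sigma^2$ is at most*

$$2\nu\exp\Big(-\frac{\theta^2/2}{\sigma^2+R\theta/3}\Big).$$

### 3.3 Parameters and Hashing

Let the first graph of the chain have $\lambda$-bit vertex names. Fix an integer $r\ge24$ and a power of two $b$ with

$$b\ge C\lambda\qquad\text{and}\qquad b\ge(40\,r\ln b)^r,\tag{1}$$

where $C$ is a sufficiently large absolute constant. Put $k=b^r$, and note that $r\le b/40$.

An event has *overwhelming probability* if it fails with probability $2^{-\Omega(b)}$, where the hidden constant does not depend on $C$. By (1), this property survives a union bound over $2^{O(\lambda)}b^{O(1)}$ events.

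A *hash function* is a $2k$-wise independent map from names of at most $2\lambda$ bits to uniform strings of $b^9$ bits. A random polynomial of degree less than $2k$ over a binary field gives one that can be stored and evaluated in space and time $k^{O(1)}$. Different hash functions are drawn independently.

**Fact 3.2.** *Let $X$ be a sum of $b$-wise independent indicators with mean $\mu$, and let $M\ge\max\{\mu,b\}$. Then $|X-\mu|<M/2$ with overwhelming probability.*

*Proof.* For even $t$ with $4\le t\le b$, [BR94] gives $\Pr[|X-\mu|\ge A]\le8((t\mu+t^2)/A^2)^{t/2}$. Take $t=b/64$ and $A=M/2$. ∎

## 4 Robustification via Mutual Shortcuts

In Sections 4 and 6, $H$ is a connected graph of maximum degree three. Its vertex set $V$ satisfies $k<|V|\le2^\lambda$, and its names have at most $2\lambda$ bits. For $0\le i\le r$, let $N_i(x)$ be the first $b^i$ vertices found by breadth-first search from $x$, starting with $x$ itself.

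**Definition 4.1.** A first hash function places each vertex in the set $L_i$ of *level-$i$ landmarks* with probability $\min\{1,b^{2-i}\}$, for $i=1,\dots,r$. The simple graph $H^+$ consists of $H$ and all edges $xy$ with $x\ne y$ such that, for some $i$,

$$x,y\in L_i,\qquad y\in N_i(x),\qquad x\in N_i(y).$$

The *cost* of a vertex is $c(x)=\max\{b^i:x\in L_i\}$, and $c(A)=\sum_{x\in A}c(x)$. A second hash function places $x$ in the set $T$ of *terminals* with probability $\min\{1,b\,c(x)/k\}$.

Since $L_1=V$, we have $b\le c(x)\le k$. Costs and membership in $T$ can be computed without queries. The main lemma of this section is the following.

**Lemma 4.2 (Robustification).** *With overwhelming probability:*

1. *$H^+$ has maximum degree at most $b^3$, and the neighbors of any $x$ in $H^+$ can be listed with $b^3c(x)$ queries to $H$.*
2. *$|T|\le b^4|V|/k$, and every $N_r(x)$ contains a terminal.*
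3. *Every vertex is within distance $b$ of $T$ in $H^+$.*

### 4.1 Sampling

**Lemma 4.3.** *With overwhelming probability, all $x\in V$ and $1\le i\le r$ satisfy*

$$L_i\cap N_{i-1}(x)\ne\emptyset\qquad\text{and}\qquad|L_i\cap N_i(x)|\le2b^2.\tag{2}$$

*Moreover, for any fixed landmarks and any fixed set $A$ with $c(A)\ge k$, the set $A$ contains a terminal with overwhelming probability.*

*Proof.* The first condition in (2) is trivial for $i=1$. For $i\ge2$, that intersection has expected size $b$. The second intersection has expected size at most $b^2$. Apply Fact 3.2 and a union bound.

For the last claim, either some vertex of $A$ is a terminal with probability one, or the expected number of terminals in $A$ is $b\,c(A)/k\ge b$. In the second case Fact 3.2 applies again. ∎

### 4.2 Bounding the Number of Hops

Distances and balls below refer to $H$, and $\mathrm{hop}(u,v)$ denotes distance in $H^+$. Call $v$ *$i$-close* to $u$ if at most $b^i$ vertices are strictly closer to $u$ than $v$ is. Breadth-first search has three properties that we will use:

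- Every vertex of $N_i(u)$ is $i$-close to $u$.
- If $v$ is not $i$-close to $u$, then all of $N_i(u)$ is strictly closer to $u$ than $v$ is.
- A ball around $u$ with at most $b^i$ vertices is contained in $N_i(u)$.

**Lemma 4.4.** *Assume (2), and let $F=40\ln k$ and $0\le i\le r$. If $v$ is $i$-close to $u$, then $\mathrm{hop}(u,v)\le F^i$.*

*Proof.* We use induction on $i$. If $i=0$, then $u$ and $v$ are equal or adjacent.

Let $i\ge1$ and $D=\mathrm{dist}(u,v)$. The set $U=\{z:\mathrm{dist}(u,z)<D\}$ has at most $b^i$ vertices, so $D\le k$. We traverse a shortest path from $u$ to $v$ in stages. From a vertex $p$ at remaining distance $\delta\ge1$, we advance $d=\max\{1,\lfloor\delta/6\rfloor\}$ edges to a vertex $q$. Since $d\ge\delta/12$, there are at most $13\ln k$ stages. It suffices to show that $\mathrm{hop}(p,q)\le3F^{i-1}$ in each stage.

This is clear if $d=1$. It follows by induction if one of $p,q$ is $(i-1)$-close to the other. In the remaining case $6d\le\delta$, so

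$$B(p,5d)\subseteq U.$$

By (2), there are landmarks $x\in L_i\cap N_{i-1}(p)$ and $y\in L_i\cap N_{i-1}(q)$. Neither of $p,q$ is $(i-1)$-close to the other, so $\mathrm{dist}(p,x)<d$ and $\mathrm{dist}(q,y)<d$. Hence $\mathrm{dist}(x,y)\le3d$.

Both $B(x,3d)$ and $B(y,3d)$ lie in $B(p,5d)$, so each has at most $b^i$ vertices. Therefore $y\in N_i(x)$ and $x\in N_i(y)$, which means that $x$ and $y$ are equal or adjacent in $H^+$. By induction, $\mathrm{hop}(p,x)$ and $\mathrm{hop}(q,y)$ are at most $F^{i-1}$. Thus $\mathrm{hop}(p,q)\le2F^{i-1}+1\le3F^{i-1}$. ∎

### 4.3 Proof of Lemma 4.2

*Item 1.* By (2), degrees are at most $3+2b^2r\le b^3$. To list the neighbors of $x$, consider each $i$ with $x\in L_i$. Compute $N_i(x)$, and then $N_i(y)$ for each of the at most $2b^2$ level-$i$ landmarks $y$ in it. This takes at most $1+(2b^2+1)\cdot2c(x)\le b^3c(x)$ queries in total.

*Item 2.* We have $\mathbb E\,c(x)\le\sum_ib^{2-i}b^i=rb^2$, so $\Pr[x\in T]\le rb^3/k\le b^4/(2k)$. The events $x\in T$ are $b$-wise independent. Fact 3.2 with $M=b^4|V|/(2k)$ gives the bound on $|T|$. Since $c(N_r(x))\ge k$, Lemma 4.3 and a union bound give the second claim.

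*Item 3.* A terminal in $N_r(x)$ is $r$-close to $x$. By Lemma 4.4 and (1), it is within $(40r\ln b)^r\le b$ hops of $x$. ∎

## 5 Eliminating Vertices by Random Pairings

Let $G$ be a multigraph with a nonempty set $T$ of terminals, in which every non-terminal has even degree. The edge ends at a vertex are its *ports*. A *pairing* consists of a perfect matching of the ports at each non-terminal.

Starting at a terminal port, we cross its edge, move to the matched port, cross that edge, and so on until we reach a terminal. Every port lies on one edge and has at most one match, and terminal ports have none. The process therefore ends at a different terminal port, and starting there retraces it. We call this trail a *strand*. The *strand graph* is the multigraph on $T$ with one edge per strand.

**Lemma 5.1 (Random Pairings).** *Let $G$ be connected, with at most $\nu$ vertices and at most $\nu$ edges, and let $\tau\ge1+\ln\nu$. Suppose that*

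$$R(u,v)\le\alpha\le10^{-6}\tau^{-3}\qquad\text{for all vertices }u,v.$$

*If the matchings are independent and uniform, then with probability at least $1-e^{-\tau}$ the strand graph $G^*$ satisfies*

$$\tfrac12\,\mathrm{Sc}(L_G,T)\preceq L_{G^*}\preceq\tfrac32\,\mathrm{Sc}(L_G,T).$$

*Proof.* Write $L=L_G$, and $\bar A=L^{+/2}AL^{+/2}$ for any matrix $A$.

**The elimination process.** Take the non-terminals in an independent, uniformly random order $v_1,v_2,\dots$. Let $G_0=G$. Obtain $G_t$ from $G_{t-1}$ by splicing edges according to the matching at $v_t$, and then deleting $v_t$ together with any closed trails formed there. The ports at other vertices are unchanged, and the last graph is $G^*$. Let $V_t$ be the vertex set of $G_t$.

Suppose that $v_t$ has $D$ non-loop edges in $G_{t-1}$, with other endpoints $u_1,\dots,u_D$. Following the matching through the loops at $v_t$ induces a perfect matching of these $D$ edges. Given the past, its distribution is invariant under permutations of these edges, so it is uniform.

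Put $z_p=e_{u_p}-e_{v_t}$ and $Y_{pq}=(z_p-z_q)(z_p-z_q)^T$. Then $\|\bar Y_{pq}\|=R(u_p,u_q)\le\alpha$. The star at $v_t$, the clique of exact elimination and the sampled matching have Laplacians

$$S_t=\sum_pz_pz_p^T,\qquad K_t=\frac1D\sum_{p<q}Y_{pq},\qquad M_t=\sum_{\{p,q\}\text{ matched}}Y_{pq}.$$

We have $S_t-K_t=\frac1D(\sum_pz_p)(\sum_pz_p)^T\succeq0$. Define

$$A_t=L_{G_t}+\sum_{i\le t}(S_i-K_i)=L+\sum_{i\le t}(M_i-K_i).$$

Given a vector on $V_t$, extend it to $v_t,v_{t-1},\dots,v_1$, giving each $v_i$ the average value of its neighbors in $G_{i-1}$. This makes every rank-one term $S_i-K_i$ vanish. Hence

$$\mathrm{Sc}(A_t,V_t)=L_{G_t}.\tag{3}$$

Stop the process after the first step with $\|\bar A_t-\bar L\|>1/2$, and set all later matrices $S_t,K_t,M_t$ to zero. By (3) and monotonicity, it suffices to show that stopping has probability at most $e^{-\tau}$.

Whenever step $t$ is executed, we have

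$$L_{G_{t-1}}\preceq\tfrac32L\qquad\text{and}\qquad D\ge\frac1{2\alpha}.\tag{4}$$

The first bound follows from $L_{G_{t-1}}\preceq A_{t-1}$. For the second, let $y$ be the indicator vector of $v_t$ on $V_{t-1}$. It differs by one between $v_t$ and a terminal. By (3),

$$1\le\alpha\,y^T\mathrm{Sc}(L,V_{t-1})y\le2\alpha\,y^TL_{G_{t-1}}y=2\alpha D.$$

**The sum of the stars.** Suppose that $n_t$ non-terminals remain before step $t$. Every edge lies in at most two stars, so (4) gives

$$0\preceq\bar S_t\preceq\tfrac32I,\qquad\mathbb E[\bar S_t\mid\text{past}]\preceq\frac3{n_t}I.$$

The conditional means sum to at most $3\tau I$, and the conditional second moments to at most $\frac92\tau I$. Apply Fact 3.1 to the centered stars, with $R=3/2$ and $\theta=10\tau$. Except with probability $2\nu e^{-5\tau}$,

$$\Big\|\sum_t\bar S_t\Big\|\le13\tau.\tag{5}$$

**The bias.** Let $M_t^\circ$ be the expectation of $M_t$ given the past and $v_t$. Each pair is matched with probability $1/(D-1)$. By (4),

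$$0\preceq M_t^\circ-K_t=\frac{K_t}{D-1}\preceq4\alpha S_t.$$

Under (5), all partial sums of $\bar M_t^\circ-\bar K_t$ have norm at most $52\alpha\tau\le1/4$.

**The fluctuation.** Reveal the induced matching by repeatedly choosing a uniformly random pair from the set $P$ of unmatched edges. Let $a=|P|$. The conditional expectation of $M_t$ is the sum of the revealed terms plus $\frac1{a-1}\sum_{\{i,j\}\subseteq P}Y_{ij}$.

If $a=2$, the next reveal does not change this expectation. If $a\ge4$ and the pair $\{p,q\}$ is chosen, the expectation changes by $X-\mathbb EX$, where

$$X=Y_{pq}-W_{pq},\qquad W_{pq}=\frac1{a-3}\sum_{\substack{\{i,j\}\subseteq P\\ \{i,j\}\cap\{p,q\}\ne\emptyset}}Y_{ij}.$$

Here expectations are over the choice of $\{p,q\}$. The last sum has $2a-3\le5(a-3)$ terms. Thus $\|\bar W_{pq}\|\le5\alpha$, and by symmetry $\mathbb EW_{pq}\preceq5\,\mathbb EY_{pq}$. Also $Y_{pq}\preceq2z_pz_p^T+2z_qz_q^T$, so $\mathbb EY_{pq}\preceq(4/a)S_t$.

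It follows that $\|\bar X-\mathbb E\bar X\|\le10\alpha$ and

$$\mathbb E(\bar X-\mathbb E\bar X)^2\preceq2\,\mathbb E\bar Y_{pq}^2+2\,\mathbb E\bar W_{pq}^2\preceq52\alpha\,\mathbb E\bar Y_{pq}\preceq\frac{208\alpha}a\bar S_t.$$

Summing over $a=4,6,\dots,D$, step $t$ contributes at most $104\alpha\tau\bar S_t$ to the sum of conditional second moments.

Concatenate these increments over all steps. They form a martingale whose value after step $t$ is $\sum_{i\le t}(\bar M_i-\bar M_i^\circ)$. Under (5), its conditional second moments sum to a matrix of norm at most $1352\alpha\tau^2$. By Fact 3.1, the probability that (5) holds and the martingale ever has norm at least $1/4$ is at most

$$2\nu\exp\Big(-\frac{1/32}{1353\,\alpha\tau^2}\Big)\le2\nu e^{-5\tau}.$$

Outside the two exceptional events, the bias and the fluctuation sum to less than $1/2$, so the process never stops. These events have total probability at most $4\nu e^{-5\tau}\le e^{-\tau}$. ∎

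## 6 Local Vertex Sparsifiers

We return to $H$, $H^+$ and $T$. Replace every edge of $H^+$ by $\rho=b^4$ parallel copies. Under Lemma 4.2, each vertex then has an even number of ports, at most $b^7$. We number them by neighbor name and then by copy.

A hash function defines a pairing as follows. Split the string of a vertex into $b^7$ keys of $b^2$ bits, sort its ports by their keys (breaking ties by number), and match them up consecutively. We use $b$ such hash functions, one for each *round*.

A strand is *short* if the set $A$ of non-terminals that it visits has $c(A)\le k$. This does not depend on the direction in which the strand is followed.

**Definition 6.1.** The graph $H'$ has vertex set $T\times[b]\times[b^7]$. For each $x\in T$, the vertices $(x,\cdot,\cdot)$ form a path in lexicographic order. In addition, $(x,a,p)$ is adjacent to $(y,a,q)$ if a short strand of round $a$ joins port $p$ of $x$ to port $q$ of $y$.

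**Lemma 6.2 (Local Vertex Sparsification).** *With overwhelming probability:*

1. *$H'$ is connected, has maximum degree three, and has at most $b^{12}|V|/k$ vertices.*
2. *A query to $H'$ takes at most $b^4k$ queries to $H$, and $k^{O(1)}$ further time and space.*
3. *$H$ has a spanning forest with one terminal per tree, such that the tree of a given terminal can be listed in space $k^{O(1)}$, with $k^{O(1)}$ queries and time per listed vertex.*

We first study *ideal* pairings, in which the strings of all vertices are fully independent. We then pass to hashed pairings.

### 6.1 Strands are Short

**Lemma 6.3.** *With overwhelming probability over the landmarks and terminals, the conditional probability that an ideal pairing has a strand that is not short is $2^{-\Omega(b)}$.*

*Proof.* Fix landmarks satisfying (2). Draw ideal matchings at all vertices before drawing $T$. From each port, follow the trail defined by these matchings. Collect the vertices at which it arrives until the collected set has cost more than $k$, if that ever happens.

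This defines at most $b^7|V|$ sets, all independent of the second hash function. If a strand is not short, then the set of its starting port exists and contains no terminal. By Lemma 4.3 and a union bound, this has probability $\eta=2^{-\Omega(b)}$ over the matchings and $T$ together. By Markov's inequality, the conditional probability given $T$ exceeds $\sqrt\eta$ with probability at most $\sqrt\eta$. ∎

### 6.2 Crossing a Cut

**Lemma 6.4.** *Fix landmarks and terminals satisfying the conclusions of Lemmas 4.2 and 6.3. For every nonempty proper subset $Q\subset T$, a hashed pairing has a short strand from $Q$ to $T\setminus Q$ with probability at least $1/10$.*

*Proof.* Let $Z$ be the number of such strands. Let $G$ be the multigraph obtained from $H^+$, with its $\rho$ copies of each edge, by contracting $Q$ to a vertex $q_0$ and $T\setminus Q$ to a vertex $q_1$. Contraction affects neither the ports at non-terminals nor the strands.

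Every vertex of $G$ is within distance $b$ of $q_0$ or $q_1$. Since $G$ is connected, some edge joins a vertex within distance $b$ of $q_0$ to one within distance $b$ of $q_1$. The diameter is therefore at most $4b+1$, and all resistances are at most

$$\frac{4b+1}{\rho}\le\frac5{b^3}=:\alpha.$$

Put $\nu=b^7|V|$ and $\tau=3\ln\nu$. Since $\tau=O(\lambda+\log b)$, condition (1) gives $\alpha\le10^{-6}\tau^{-3}$ for large $C$. Let $\mu=1/R(q_0,q_1)\ge1$.

Consider an ideal pairing. With probability at least $1-|V|b^{14}2^{-b^2}$, no vertex has two equal keys. Conditioned on this, the matchings are independent and uniform. Apply Lemma 5.1 with terminals $\{q_0,q_1\}$, together with Lemma 6.3. Then

$$\mu/2\le Z\le3\mu/2$$

except with probability $\nu^{-3}+2^{-\Omega(b)}\le1/(100\nu^2)$. Since $Z\le\nu$ always,

$$\mathbb EZ\ge0.49\mu\qquad\text{and}\qquad\mathbb EZ^2\le2.26\mu^2.\tag{6}$$

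Now $Z$ is a sum of indicators, one for each port of $Q$. Each indicator is decided by following a strand until it ends or ceases to be short. This adaptively reads the strings of at most $k$ vertices. A product of two indicators is thus computed by a decision tree that reads at most $2k$ strings.

Every leaf of such a tree has the same probability under a hashed pairing as under an ideal one. Hence (6) also holds for hashed pairings. By Cauchy–Schwarz,

$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac1{10}.\qquad∎$$

### 6.3 Proof of Lemma 6.2

Fix landmarks and terminals as in Lemma 6.4.

*Item 1.* The size bound follows from Lemma 4.2. Each vertex of $H'$ has at most two path edges and one strand edge.

For connectivity, we use Borůvka's argument with fresh randomness in every round, as in [AGM12]. Let $\kappa_a$ be the number of classes into which the short strands of rounds $1,\dots,a$ divide $T$. These classes are independent of round $a+1$. If $\kappa_a>1$, then by Lemma 6.4 each class acquires an outgoing strand with probability at least $1/10$. The number of classes falls by at least half the number that do. Thus

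$$\mathbb E[\kappa_{a+1}-1]\le\tfrac{19}{20}\,\mathbb E[\kappa_a-1].$$

It follows that $\Pr[\kappa_b>1]\le2^\lambda(19/20)^b=2^{-\Omega(b)}$.

*Item 2.* To query $(x,a,p)$, follow the strand of round $a$ from port $p$ of $x$, if that port exists. Store the $H^+$-neighbors of every visited vertex. Give up before entering a non-terminal that would raise the total cost of the visited non-terminals above $k$.

The visited vertices, including both endpoints, have total cost at most $3k$. By Lemma 4.2, listing their neighbors takes at most $3b^3k\le b^4k$ queries. The strand uses each port at most once, so it has at most $(k+2)b^7$ steps. The remaining work therefore takes $k^{O(1)}$ time and space.

*Item 3.* Let the parent of a non-terminal be its first neighbor in $H$ that is strictly closer to $T$. This defines a spanning forest rooted at $T$. Every $N_r(x)$ contains a terminal, so $\mathrm{dist}(x,T)$ can be computed with $k$ queries. The parent and the children of a vertex can then be found with $O(k)$ queries. A depth-first tour of a tree needs only these operations and the names of the current and previous vertices. ∎

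## 7 A Small Space Connectivity Algorithm

**Theorem 7.1.** *Let $H_0$ be a graph of maximum degree three with $\lambda$-bit names. Let $r\ge24$ and $b$ satisfy (1), and put $k=b^r$. Count a query to $H_0$ as one step. There is an algorithm using $k^{O(1)}$ space such that, with overwhelming probability, both of the following hold.*

1. *Given any vertex, it lists its component $K$, each vertex once, in $|K|^{1+32/r}k^{O(1)}$ steps.*
2. *Given an enumeration of all $N$ vertices, it lists all components in $N^{1+32/r}k^{O(1)}$ steps.*

*Vertices listed together are connected for every choice of the random bits.*

Let $J=\lfloor\lambda/((r-12)\log_2b)\rfloor$. Draw $b+2$ hash functions for each level $j=0,\dots,J$. Define $H_{j+1}$ as the disjoint union of the graphs $K'$, over all components $K$ of $H_j$ with more than $k$ vertices, using the hash functions of level $j$. No graph $H_j$ is stored. Queries to it are answered recursively by Lemma 6.2.

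In Algorithm 1, a *search* is a breadth-first search that ends once it has found $k+1$ vertices or exhausted its component. For item 1 we call $\mathrm{Component}(0,s)$. For item 2 we call $\mathrm{Scan}(0,x)$ for every vertex $x$.

```
Algorithm 1

Component(j, x):
    search from x in H_j
    if at most k vertices were found:
        Expand(j, z) for each vertex z found
    else:
        let y be the first terminal found
        Component(j+1, (y,1,1))

Scan(j, x):
    search from x in H_j
    if at most k vertices were found:
        if x has the smallest name among them:
            start a new component in the output
            Expand(j, z) for each vertex z found
    else if x is a terminal:
        Scan(j+1, (x,a,p)) for all a in [b] and p in [b^7]

Expand(j, x):
    if j = 0:
        output x
    else if x = (y,1,1):
        Expand(j-1, z) for each z in the tree of y in H_{j-1}
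```

The algorithm aborts if it would pass level $J$. It also aborts if it meets a set $N_i(x)$ with more than $2b^2$ level-$i$ landmarks, or a set $N_r(x)$ with no terminal.

*Proof of Theorem 7.1.* **The chain.** Condition on the levels below $j$, and apply Lemmas 4.2 and 6.2 to every component of $H_j$ with more than $k$ vertices. Their hypotheses hold inductively. Sizes do not grow, and names at level $j\le J$ have $\lambda+8j\log_2b\le2\lambda$ bits. By a union bound, all these applications succeed with overwhelming probability. Assume that they do.

Each component $K_0$ of $H_0$ then gives a sequence $K_0,K_1,\dots$, where $K_{j+1}=K_j'$ is a component of $H_{j+1}$. The sequence ends at its first member with at most $k$ vertices. For every member,

$$1\le|K_j|\le|K_0|\,b^{-(r-12)j}.\tag{7}$$

Hence $j\le J$ and $b^j\le|K_0|^{1/(r-12)}$.

**Correctness.** The trees of the terminals partition $K_{j-1}$, and each terminal $y$ has exactly one vertex of the form $(y,1,1)$ in $K_j$. By induction on $j$, expanding every vertex of $K_j$ outputs every vertex of $K_0$ exactly once.

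The routine $\mathrm{Component}$ reaches the last member of the sequence and expands it. The routine $\mathrm{Scan}$ is called exactly once on every vertex of every level. It therefore expands the last member of each sequence exactly once.

**Time.** Let $t_j$ bound the number of steps in a query to $H_j$. Lemma 6.2 gives $t_0=1$ and $t_{j+1}\le b^4k\,t_j+k^{O(1)}$. Therefore

$$t_j\le b^{(r+4)j}\,k^{O(1)},$$

where the exponent in $k^{O(1)}$ does not depend on $j$.

Outside the answering of queries, the three routines spend $k^{O(1)}$ steps and $k^{O(1)}$ queries to $H_j$ per vertex of $K_j$. By (7), the total charged to $K_j$ is at most

$$|K_j|\,t_j\,k^{O(1)}\le|K_0|\,b^{16j}\,k^{O(1)}\le|K_0|^{1+16/(r-12)}\,k^{O(1)}.$$

There are at most $J+1\le k$ levels, and $16/(r-12)\le32/r$. This proves the first time bound. Summing over components proves the second.

**Space and one-sided error.** The hash functions occupy $k^{O(1)}$ bits. The recursion, including nested queries, has depth $O(J+1)$, and each frame occupies $k^{O(1)}$ bits.

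Finally, the name of each vertex of $H_j$ begins with the name of a vertex of $H_0$. Shortcuts, strands and tree traversals only ever move along edges of the previous level. They therefore never leave a component of $H_0$, whatever the hash functions are. ∎

*Proof of Theorem 1.1.* Isolated vertices are output directly. Let $H_0$ have a vertex $(v,i)$ for every vertex $v$ and every $i\le\deg(v)$. Join it to $\mathrm{Rot}(v,i)$, and to $(v,i\pm1)$ where these exist.

This graph has maximum degree three, at most $2m$ vertices, and names of $\lambda=\Theta(\log n)$ bits. Its components correspond to the components of the input that contain an edge. Run Theorem 7.1, and output $v$ whenever $(v,1)$ is listed. For large $C$, the failure probability is at most $1/n$.

For item 1, take $r=\lceil64/\epsilon\rceil$. Condition (1) holds with $b=O_\epsilon(\log n)$, so $k=(\log n)^{O(1/\epsilon)}$. The time is $(n+m)^{1+\epsilon/2}k^{O(1)}=O((n+m)^{1+\epsilon})$.

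For item 2, we may assume that $n$ is large. Take $r=\lceil(\log n/\log\log n)^{1/3}\rceil$, and let $b$ be the least power of two above $(\log n)^{2r}$. Then $40r\ln b\le\log^2n$, so (1) holds. Both $k$ and $(n+m)^{32/r}$ are $\exp(O((\log n)^{2/3}(\log\log n)^{1/3}))$.

The bounds for a single component follow from item 1 of Theorem 7.1. ∎

*Proof of Corollary 1.2.* The weights of an Eulerian graph form a circulation, so every arc lies on a directed cycle. The strongly connected components are therefore the components of the underlying undirected graph.

On the component $K$ of the start vertex, the lazy walk converges to $\pi(v)=d(v)/\sum_{u\in K}d(u)$, where $d$ is the weighted out-degree. List $K$ once to compute the denominator. List it again, with the same random bits, to output $\pi$. ∎

*Proof of Corollary 1.3.* Let the circuit have $q\le\sigma$ inputs. Let $H_0$ have a vertex $(x,i)$ for every satisfying assignment $x$ and every $i\in[q]$. Join it to $(x,i\pm1)$, and to $(x\oplus e_i,i)$ if that assignment is satisfying. Names have $O(q)$ bits, and a query takes one evaluation of the circuit. Apply item 1 of Theorem 7.1 with $r=\lceil32/\epsilon\rceil$ and $b=O_\epsilon(q)$. ∎
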